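# An Exclusion Principle for Subjective Games with Noisy Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who does not know the game keeps a table of payoff evaluations, with a row for each action and a column for each of $d$ signals about her opponents. She fills each cell from a fixed number of recent experiences, forecasts adaptively, and chooses myopically, with inertia and without experiments. All states and signals have probabilities bounded away from zero. Matsushima (1997) showed that such players end up with their maximin actions and, when these are unique, perceive a trivial game.

We add payoff shocks that give all actions the same worst case. Under a regularity condition on the lower tails and a no-tie condition, we determine exactly which actions keep a positive long-run frequency. **There are at most $d$ of them**, however large the game is and however the opponents behave. With normal shocks of common variance they are the actions with the $d$ highest security levels. We also find the rate at which every other action disappears, and characterize when the subjective game is trivial. Finally, with small normal shocks and sufficiently accurate monitoring, hawk-dove, stag-hunt and two-action coordination games are perceived almost correctly almost all of the time.

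**JEL Classification Numbers:** C72, C73, D83.

**Keywords:** inductive learning, subjective game, payoff shocks, categorization, exclusion principle.

## 1. Introduction

This paper asks which games can be perceived by players who must construct their payoff functions from experience.

Matsushima (1997) gave a sharp answer for players who adapt to recent experience, revise an evaluation only after an experience relevant to it, and never experiment. A run of monitoring errors can make an action look bad in every contingency. The action is then dropped, and the mistake is never corrected. Only a maximin action is immune. The subjective game therefore becomes *trivial*: each player has an action whose worst perceived payoff exceeds every perceived payoff of her other actions. Matsushima left open how richer games could be perceived, and named categorization as a subject for the next stage of the theory.

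That argument needs a floor below which one action cannot fall and the others can. Normal payoff shocks of any size remove the floor. Every action can then be discredited, and every discredited action is eventually tried again. One might guess that all actions remain in use, or that the safest still prevails. In general both guesses are wrong. The number of actions in use is governed by the number $d$ of contingencies that the player distinguishes.

Say that an action *survives* if it is chosen with positive long-run frequency. Let $e^{-H_a}$ describe the probability that an evaluation of action $a$ is very low, and order the actions so that $H_1\succeq H_2\succeq\cdots$, comparing far in the tail. Theorem 1 assumes finite-memory evaluations, full support of states and signals, regular tails, and no tie at the margin. It says that action $j$ survives if and only if

$$H_1+\cdots+H_{j-1}\prec d\,H_j .$$

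Hence at most $d$ actions survive. We call this the *exclusion principle*. In almost all periods, every evaluation of a surviving action exceeds every evaluation of an excluded one.

Suppose that evaluations are averages, and let $m_1>\cdots>m_K$ be the security levels of the actions before shocks. The principle then gives the last two rows of Figure 1.

| Payoff shocks | Action $j$ survives if and only if |
|---|---|
| None (Matsushima) | $j=1$ |
| Gumbel with scale $\lambda$ | $\sum_{i<j}e^{(m_i-m_j)/\lambda}<d$ |
| Normal, any common variance | $j\le d$ |

*Figure 1: Surviving Actions*

The set of survivors does not depend on the opponents' behavior, which may be non-recurrent, or on the accuracy of the signals. The normal case is the delicate one. For action $d+1$ the leading terms on the two sides of the criterion cancel, so the proof must control second-order terms.

Section 2 explains the criterion informally. Section 3 proves it for a single decision maker. Section 4 turns to games: Theorem 2 characterizes triviality, and Theorem 3 gives a sufficient condition for the objective game to be perceived almost correctly. Section 5 presents examples, Section 6 discusses the limits of the results, and Section 7 relates them to earlier work.

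## 2. Discarding a Project: An Example

This section is heuristic and is not used in the proofs.

A manager chooses among several projects. After each choice she reads one of $d$ market reports. For each project and report, she remembers the latest profit. Let $G_a(y)$ be the probability that project $a$ earns less than a very low level $y$.

Project $c$ is written off at level $y$ when its whole *row* is below $y$. This takes $d$ bad draws, so it happens with probability about $G_c(y)^d$ per trial.

Suppose that projects $1,\dots,k$ remain in use. The manager returns to $c$ when all of them are below $y$ in one *column* and she expects that report. This takes $k$ bad draws, or about $1/(G_1(y)\cdots G_k(y))$ periods. The time that $c$ loses per trial is therefore about

$$\frac{G_c(y)^d}{G_1(y)\cdots G_k(y)} .$$

If the tails are similar, this ratio vanishes as $y$ falls when $k<d$. Once $k=d$, even a slightly heavier tail makes it explode. The first $d$ projects then shut out all the others.

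This calculation ignores two things. The projects in use also get stuck at low levels, so their bad draws need not be simultaneous. Moreover, discarded projects return and block one another. These effects change the waiting time, which is why a minimum appears in Definition 1 below. We will show that they do not change the set of survivors.

## 3. Surviving Actions

Let $A=\{1,\dots,K\}$ be the set of actions, $\Omega$ a finite set of states, and $\Phi$ a set of $d$ signals. In period $t$ the decision maker chooses $a(t)$. A state $\omega(t)$ and a signal $\phi(t)$ are then drawn, from a distribution that may depend on $a(t)$ and on the entire history. She observes the signal and the payoff

$$u(a(t),\omega(t))+\xi(t).$$

Conditional on the history, action, state and signal, the shock $\xi(t)$ has a fixed distribution $\mu_{a(t)}$. The *security level* of $a$ is $m_a=\min_\omega u(a,\omega)$. The function $u$ may depend on the history, provided that the security levels do not.

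At the start of period $t$ she holds evaluations $v_t(a,\phi)$ and forecasts $\delta_t^{(a)}\in\Delta(\Phi)$. A *maximizer* is an action that maximizes $\sum_\phi\delta_t^{(a)}(\phi)v_t(a,\phi)$. Fix $\varepsilon>0$ and an integer $s\ge1$.

**Condition 1 (Full Support):** Given the history and the current action, every pair $(\omega,\phi)$ has probability at least $\varepsilon$.

**Condition 2 (Finite Memory):** The evaluation $v_t(a,\phi)$ equals $f$ applied to the last $s$ payoffs received with action $a$ and signal $\phi$. Here $f:\mathbb R^s\to\mathbb R$ is measurable and nondecreasing, and lies between the minimum and the maximum of its arguments. The initial memory is fixed.

**Condition 3 (Adaptive Forecasts):** If the same action was chosen and the same signal $\phi$ observed in each of the last $s$ periods, then $\delta_t^{(a)}(\phi)=1$ for all $a$. Otherwise the forecasts are arbitrary functions of the history.

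**Condition 4 (Myopia with Inertia):** Each maximizer, and the action of the previous period, is chosen with probability at least $\varepsilon$. No other action is chosen.

Conditions 1, 3 and 4 follow Matsushima. Condition 2 is a finite-window version of his Independence of Irrelevant Experiences and Uniform Adaptation.

For independent $\xi_1,\dots,\xi_s$ with distribution $\mu_a$, let

$$G_a(y)=P\big(f(m_a+\xi_1,\dots,m_a+\xi_s)\le y\big).$$

**Condition 5 (Regular Tails):** There are a continuous, strictly decreasing function $\ell$ on $[0,\infty)$ and constants $q\in(0,1]$, $\alpha_a>0$, $\beta_a\ge0$ such that, as $z\to\infty$,

$$-\log G_a(\ell(z))=H_a(z)+o(z^q),\qquad H_a(z)=\alpha_az+\beta_az^q .$$

The entries of the initial memory exceed $\ell(\infty)$.

The function $\ell$ only rescales payoffs. Its limit $\ell(\infty)$, which may be $-\infty$, is the common worst case of all actions. Corollary 1 verifies the condition in three cases.

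Write $H_U=\sum_{a\in U}H_a$. For linear combinations of the $H_a$, write $g\prec g'$ if $g(z)<g'(z)$ for all large $z$. This is a total order. Label the actions so that $H_1\succeq\cdots\succeq H_K$.

**Definition 1:** Let $k$ be the largest index such that $H_1+\cdots+H_{k-1}\prec dH_k$. Let $S=\{1,\dots,k\}$, and let $\Theta$ be the smaller of $H_S$ and $dH_k$ in this order.

The defining inequality holds for every index up to $k$. It fails for every index above $d$, so

$$1\le k\le d .$$

If $k<K$, then $dH_{k+1}\preceq\Theta$. We exclude equality.

**Condition 6 (No Tie at the Margin):** Either $k=K$ or $dH_{k+1}\prec\Theta$.

Let $N_a(T)$ be the number of choices of $a$ up to period $T$. The *density* of a set of periods is the limit of its share of $\{1,\dots,T\}$. Upper and lower densities are defined accordingly.

**Theorem 1:** *Under Conditions 1 through 6, the following properties hold almost surely.*

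*(i) For every $j\in S$, $\liminf_T N_j(T)/T>0$. The upper density of the periods in which some evaluation of $j$ is below $\ell(z)$ tends to zero as $z\to\infty$.*

*(ii) Define $z_T$ by $\Theta(z_T)=\log T$. For every $c\notin S$,*

$$\log N_c(T)=dH_c(z_T)+o\big((\log T)^q\big),$$

*and $N_c(T)/T\to0$. For each $z$, the periods in which some evaluation of $c$ is at least $\ell(z)$ have density zero.*

*(iii) On a set of periods of density one,*

$$v_t(j,\phi)>v_t(c,\phi')\quad\text{for all } j\in S,\ c\notin S,\ \phi,\phi'\in\Phi .$$

The central step of the proof is Lemma 2. Suppose that one action is waiting with an evaluation of at least $\ell(z)$. Then another action $c$ is chosen at most about $e^{dH_c(z)}$ times before the wait ends, whatever the rest of the table is. Within that many trials, the whole row of $c$ sinks slightly below $\ell(z)$. We show that the waiting action is then very likely to return before $c$ does. This estimate bounds both the absences of the actions in $S$ and the use of the other actions.

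### Proof of Theorem 1

**Conventions.** The letters $C$ and $\kappa$ denote positive constants that do not depend on the history. We write $Y\lesssim Y'$ if $Y\le Y'e^{\rho(z)}$ for a nondecreasing function $\rho(z)=o(z^q)$ that depends neither on the history nor on the interval considered. Thus polynomial factors in $z$ may be dropped, and errors incurred at any $w\le 2z$ are absorbed uniformly.

A linear combination $g$ of the $H_a$ is eventually monotone. If $g\succ0$, then $g(z)\ge\kappa z^q$ for large $z$. In addition,

$$g(w)\le g(z)^++C\quad(0\le w\le z),\qquad \kappa\gamma z^q\le\Lambda(z+\gamma z^q)-\Lambda(z)\le C\gamma z^q. \tag{1}$$

In the second statement, $\Lambda$ is a nonempty sum of $H_a$'s with repetitions allowed, $z\ge1$, and $0<\gamma\le1$.

Replacing $\ell(z)$ by $\ell(z+z_0)$ if necessary, we assume $0<G_a(\ell(0))<1$ for all $a$. Then each of the events $m_a+\xi\ge\ell(0)$ and $m_a+\xi\le\ell(0)$ has positive probability. Since $G_a(\ell(z))\to0$, all payoffs and evaluations almost surely exceed $\ell(\infty)$. The *depth* of such a number $y$ is $\min\{z\ge0:\ell(z)\le y\}$.

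Suppose that $b$ is the current choice, or that the choice is still to be made and $b$ is a maximizer. Prescribe $r$ signals and a measurable set $E\subset\mathbb R^r$. By Conditions 1 and 4, the probability that $b$ is used for $r$ periods, with these signals and with a payoff vector in $E$, is at least

$$\varepsilon^{2r}P\big((m_b+\xi_1,\dots,m_b+\xi_r)\in E\big). \tag{2}$$

An *interval* is a set of periods $I=[t_0,\tau)$ between two stopping times, where the information at $t$ consists of the history and $a(t)$. It is a *$U$-interval* if only actions in $U$ are chosen in it. All bounds on intervals are conditional on the information at $t_0$.

**Lemma 1:** *Suppose that, at the start of a $U$-interval $I$, some $j\notin U$ has an evaluation $v(j,\phi)\ge y>\ell(\infty)$. Then $|I|$ is stochastically dominated by a multiple of a geometric variable, with mean $C\prod_{b\in U}G_b(y)^{-1}$.*

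**Proof:** To *treat* $b$ is to use it for $s$ periods with signal $\phi$ and leave $v(b,\phi)\le y$. By (2), the current action is treated with probability at least $\varepsilon^{2s}G_b(y)$.

After a treatment, all forecasts are concentrated on $\phi$. Since $v(j,\phi)\ge y$, some untreated action is then a maximizer. If it belongs to $U$, treat it in turn. Otherwise it is chosen with probability at least $\varepsilon$, and $I$ ends.

Hence, from any of its periods, $I$ ends within $s|U|$ periods with probability at least $\varepsilon^{2s|U|+1}\prod_{b\in U}G_b(y)$. **Q.E.D.**

**Definition 2:** An interval $I$ is *$z$-guarded* if there is a nonempty set $J$ of actions, determined at its start, such that each member of $J$ has some evaluation of at least $\ell(z)$ in every period of $I$, and either

(a) no member of $J$ is chosen in $I$, or

(b) $|I|\le e^{H_J(z)}$.

Subintervals of a $z$-guarded interval are $z$-guarded. Every $z$-guarded $U$-interval satisfies

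$$E|I|\lesssim e^{H_U(z)}. \tag{3}$$

In case (a), apply Lemma 1 to $U\setminus J$. In case (b), the bound is immediate if $J\subset U$, and follows from Lemma 1 otherwise.

**Cycles.** Call $b$ *clear* if all of its $ds$ remembered payoffs are at least $\ell(0)$. By (2), each choice of $b$ begins, with probability at least $\kappa$, a block of $ds$ choices that leaves it clear. From any history, therefore,

$$P(\text{$b$ is chosen $n$ more times and none of these choices leaves it clear})\le Ce^{-\kappa n}. \tag{4}$$

A *cycle* of $b$ starts when $b$ is chosen while clear. It ends with the first choice of $b$, possibly the same one, that leaves $b$ clear. By Lemma 1 and (4), every action almost surely has infinitely many cycles.

We generate the shocks of a cycle in advance. When it starts, draw $d$ independent i.i.d. sequences from $\mu_b$, called its *tapes*. The $i$-th choice in the cycle that is followed by signal $\phi$ uses the $i$-th term $\xi_i^\phi$ of tape $\phi$. This does not change the law of the process.

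Given $n$, let $X_\phi$ be the greatest depth, over $1\le i\le n$, of $f$ applied to the last $s$ terms of

$$\ell(0),\dots,\ell(0),\ m_b+\xi_1^\phi,\dots,m_b+\xi_i^\phi .$$

Put $X=\max_\phi X_\phi$ and $W=\min_\phi X_\phi$. By monotonicity, $v(b,\phi)\ge\ell(X_\phi)$ after each of the first $n$ choices in the cycle. At those times, *every* evaluation of $b$ is at least $\ell(X)$, and *some* evaluation is at least $\ell(W)$.

The $X_\phi$ are independent of each other and of the information at the start of the cycle. They satisfy

$$P(X_\phi\ge w)\le Cn\,G_b(\ell(w)).$$

To see this for a window containing padding terms $\ell(0)$, replace those terms by independent copies of $m_b+\xi$. With probability at least $\kappa$, all of the copies are at most $\ell(0)$, and then the value of $f$ does not increase.

Unless stated otherwise, we take $n=\lceil z^2\rceil+1$. Then

$$Ee^{H_b(X_\phi\wedge z)}=1+\int_0^zP(X_\phi>w)\,e^{H_b(w)}\,dH_b(w)\lesssim1 .$$

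Independence across the $d$ signals gives, for $z\le x\le2z$,

$$Ee^{dH_b(W\wedge z)}\lesssim1,\qquad E\big[1_{\{X\ge x\}}e^{(d-1)H_b(W\wedge z)}\big]\lesssim e^{-H_b(x)}. \tag{5}$$

In particular, $P(W\ge z)\lesssim e^{-dH_b(z)}$. If $\Lambda\succeq dH_b$, then applying (1) to $\Lambda-dH_b$ also gives

$$Ee^{\Lambda(W\wedge z)}\lesssim e^{\Lambda(z)-dH_b(z)}. \tag{6}$$

**Lemma 2:** *In a $z$-guarded interval, the expected number of choices of any action $c$ is $\lesssim e^{dH_c(z)}$.*

**Proof:** We prove this for $B$-intervals by induction on $|B|$. For $|B|\le1$ it follows from (3). Assume it for all smaller sets. Fix $\gamma\in(0,1]$, let $z\ge1$, and put $x=z+\gamma z^q$.

*Step 1.* Let $V$ be a proper subset of $B$. Let $I=[t_0,\tau)$ be a $z$-guarded $V$-interval at whose start some member of $V$ is clear. A *dip* is a period $t\in[t_0,\tau]$ at whose start every member of $V$ has an evaluation of at most $\ell(x)$. We claim that the probability of a dip tends to zero, uniformly, as $z\to\infty$.

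First discard the event that some action has $n$ successive choices in $I$, none of which leaves it clear. By (3) and (4), its probability is at most $C(K+E|I|)e^{-\kappa n}$, which tends to zero.

At a dip, no member of $V$ is clear. Let $U$ consist of the members that are in a cycle begun in $I$. This set contains the action that was clear at $t_0$, so it is nonempty. Each of these cycles has $X\ge x$. The members of $V\setminus U$ have not been clear at any time since $t_0$. List $U$ as $b_1,\dots,b_r$, in the order in which the cycles began. There are boundedly many possible lists, so we fix one.

A *chain of length $i$* is a sequence of periods $t_1<\cdots<t_i$ in $I$ such that:

- for each $l\le i$, a cycle of $b_l$ with $X\ge x$ starts at $t_l$;
- before $t_i$, none of these cycles has ended or accumulated $n$ choices, and no member of $V\setminus U$ has been chosen $n$ times in $I$.

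An initial segment of a chain is a chain. Outside the discarded event, a dip with our list produces a chain of length $r$. It suffices to bound the expected number of such chains.

Given a chain of length $i$, let $W_1,\dots,W_i$ be the values of $W$ for its cycles, and put

$$z_i=\min(z,W_1,\dots,W_i),\qquad U_i=\{b_{i+1},\dots,b_r\}.$$

Condition on the information at $t_i$ and on the tapes of these $i$ cycles. We show by backward induction that the expected number of extensions to length $r$ is

$$\lesssim\exp\{H_{U_i}(z_i)-H_{U_i}(x)\}. \tag{7}$$

This is trivial for $i=r$. For $i<r$, write $b=b_{i+1}$ and $g=H_{U_i}-dH_b$.

The candidates for $t_{i+1}$ lie in the stretch that starts after $t_i$ (at $t_0$ if $i=0$) and lasts until $I$ ends or the second requirement on a chain fails. In this stretch, actions outside $U_i$ are chosen at most $Kn$ times. Removing those periods leaves at most $Kn+1$ intervals, each a $U_i$-interval.

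Each of these intervals is $z_i$-guarded. If $z_i=z$, this is inherited from $I$. Otherwise $z_i=W_l$ for some $l\le i$, and $b_l$ is an unchosen action with an evaluation of at least $\ell(W_l)$.

The tapes on which we have conditioned are not read during a $U_i$-interval. The conditioning therefore does not alter the law of the process in such an interval. Since $|U_i|<|B|$, both (3) and the induction hypothesis of the lemma apply. The expected number of choices of $b$ in the stretch is

$$\lesssim\exp\min\{H_{U_i}(z_i),\,dH_b(z_i)\}=\exp\{H_{U_i}(z_i)-g(z_i)^+\}. \tag{8}$$

A choice that starts a cycle receives new, independent tapes. Note that $H_{U_{i+1}}=(d-1)H_b+g$. By (7) for $i+1$, followed by (1) and (5), the expected number of extensions through that choice is

$$\lesssim E\big[1_{\{X\ge x\}}e^{H_{U_{i+1}}(z_i\wedge W)}\big]e^{-H_{U_{i+1}}(x)}
\lesssim\exp\{g(z_i)^+-H_{U_i}(x)\}.$$

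Multiplying by (8) proves (7). For $i=0$, the bound is $\exp\{H_U(z)-H_U(x)+o(z^q)\}$. It tends to zero by (1), which proves the claim.

*Step 2.* Let $I$ now be a $z$-guarded $B$-interval, and suppose that $c$ is chosen at $t\in I$. If some other action has an evaluation of at least $\ell(z)$, let $\phi_0$ be the corresponding signal. Otherwise take any $\phi_0$.

Consider the event that $c$ is used for $ds$ periods, $s$ in a row for each signal with $\phi_0$ last, and that all of its evaluations end at or below $\ell(x)$. By (2), this has probability at least $\kappa G_c(\ell(x))^d$.

If no other action had an evaluation of at least $\ell(z)$, then no action has one now, so $I$ has ended. Otherwise, the forecasts are concentrated on $\phi_0$ and $c$ is not a maximizer. With probability at least $\kappa$, a maximizer $b\ne c$ is then used for $ds$ periods and becomes clear.

If $I$ still continues, consider its part from that moment until the next choice of $c$. This is a $z$-guarded $(B\setminus\{c\})$-interval that starts with a clear action. To be chosen again, $c$ must be a maximizer. Every other action must then have an evaluation of at most $\ell(x)$, which is a dip. By Step 1, this has probability at most $1/2$ when $z$ is large.

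Thus, at each choice of $c$ in $I$, the probability that $c$ is chosen at most $ds$ times in $I$ from then on is at least $\kappa G_c(\ell(x))^d$. The expected total number of choices is at most

$$C\,G_c(\ell(x))^{-d}\le\exp\{dH_c(z)+C\gamma z^q+o(z^q)\}.$$

Since $\gamma$ is arbitrary and (3) covers bounded $z$, the lemma follows. **Q.E.D.**

**Lemma 3:** *Let $Q\subset B\subset A$, and let $\Lambda$ be a sum of $H_a$'s. Suppose that $H_Q\preceq\Lambda$, and that $dH_c\preceq\Lambda$ for every $c\in B\setminus Q$. Then every $z$-guarded $B$-interval $I$ has $E|I|\lesssim e^{\Lambda(z)}$.*

**Proof:** We use induction on $|B\setminus Q|$, starting from (3). Take $c\in B\setminus Q$. By Lemma 2, its expected number of choices, and hence of cycles, is $\lesssim e^{dH_c(z)}$. These choices cut $I$ into *gaps*, which are $z$-guarded $(B\setminus\{c\})$-intervals.

Consider a gap that follows one of the first $n$ choices of a cycle begun in $I$. Given the tapes of that cycle, the gap is $(W\wedge z)$-guarded. By induction and (6), such gaps have expected total length $\lesssim e^{\Lambda(z)-dH_c(z)}$ per cycle. Altogether they contribute $\lesssim e^{\Lambda(z)}$.

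Every other gap either precedes the first cycle begun in $I$, or follows a choice later than the $n$-th of its cycle. By (4), the expected number of these gaps is $\lesssim1+e^{dH_c(z)-\kappa n}\lesssim1$. Each has conditional expected length $\lesssim e^{\Lambda(z)}$. **Q.E.D.**

**Proof of Part (i).** Fix $j\in S$. Let $\Lambda$ be the larger of $H_{S\setminus\{j\}}$ and $dH_{k+1}$, omitting the latter if $k=K$. We have

$$H_{S\setminus\{j\}}\preceq H_{S\setminus\{k\}}\prec dH_k\preceq dH_j .$$

Together with Condition 6, this gives $\Lambda\prec dH_j$. Choose $\gamma>0$ such that $dH_j(z)-\Lambda(z)\ge3\gamma z^q$ for large $z$.

Let $L$ be the time from the start of a cycle of $j$ to the start of its next cycle. For large $t$, define $z$ by $\log t=\Lambda(z)+\gamma z^q$. By (4) and (5), the probability that the cycle has more than $n$ choices or has $W>z$ is $\lesssim e^{-dH_j(z)}$.

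Otherwise, $L$ is made up of at most $n$ choices of $j$, each followed by a possibly empty absence during which $j$ has an evaluation of at least $\ell(z)$. Apply Lemma 3 with $B=A\setminus\{j\}$ and $Q=S\setminus\{j\}$. From every period of such an absence, its expected remaining length is $\lesssim e^{\Lambda(z)}$. By repeated use of Markov's inequality, it exceeds $t/n-1$ with probability at most $\exp(-e^{\gamma z^q/2})$ for large $t$.

Hence $P(L>t)\lesssim e^{-dH_j(z)}$. For large $t$, uniformly in the history,

$$P(L>t)\le t^{-1}\exp\{-\kappa(\log t)^q\}.$$

This bound is summable in $t$. The successive durations $L_1,L_2,\dots$ can therefore be coupled below independent copies of an integrable variable $L^*$. The strong law of large numbers gives $\liminf N_j(T)/T\ge1/EL^*$.

For the second assertion, fix an integer $M$. Durations with $L_i>M$ occupy a set of periods of upper density at most $E[L^*;L^*>M]$. During a shorter one, an evaluation below $\ell(z)$ requires $X>z$, where $X$ is now computed with $n=M$. This has conditional probability at most $CMG_j(\ell(z))$. The upper density in question is thus at most

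$$E[L^*;L^*>M]+CM^2G_j(\ell(z)).$$

Let $z\to\infty$, and then $M\to\infty$.

**Proof of Part (ii).** Fix $c\notin S$ and a small $\gamma>0$. Note that $z_T$ is of order $\log T$, and that $z_{2T}-z_T$ is bounded.

*Upper bound.* Put $z=z_T+\gamma z_T^q$. Let $t_0$ be the first period by which every member of $S$ has been clear at least once. Let $I$ start at $t_0$ and last through $T$, but stop it as soon as some member of $S$ has all of its evaluations below $\ell(z)$. For large $T$ we have $T\le e^{H_S(z)}$, so $I$ is $z$-guarded.

An early stop requires a cycle of a member of $S$ that has $W>z$ or more than $n$ choices. At most $T$ cycles start by period $T$. The probability of an early stop is therefore

$$\lesssim Te^{-dH_k(z)}\lesssim Te^{-\Theta(z)}\le e^{-\kappa\gamma z_T^q}.$$

By Lemma 2 and Markov's inequality, the probability that $c$ is chosen more than $\exp\{dH_c(z)+\gamma z^q\}$ times in $I$ is $\lesssim e^{-\gamma z^q}$.

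Both bounds are summable along $T=2^i$. By the Borel–Cantelli lemma, monotonicity of $N_c$, and (1), almost surely

$$\log N_c(T)\le dH_c(z_T)+C\gamma z_T^q\quad\text{for all large }T .$$

*Lower bound.* Now define $z$ by $z+\gamma z^q=z_T$, and let $M=\lfloor\exp\{dH_c(z)-\gamma z^q\}\rfloor$. Call a cycle of $c$ *ordinary* if it has $W\le z$ and at most $n$ choices. The probability that one of the first $M$ cycles is not ordinary is $\lesssim e^{-\gamma z^q}$.

Lemma 3 applies with $B=A$ and $\Lambda=\Theta$. Take $Q=S$ if $\Theta=H_S$, and $Q=S\setminus\{k\}$ otherwise. Given the tapes of a cycle, the absence after each of its first $n$ choices is $W$-guarded. By (6), the ordinary cycles among the first $M$, together with these absences, take expected total time

$$\lesssim Me^{\Theta(z)-dH_c(z)}\le Te^{-\gamma z^q}.$$

So, except with probability $\lesssim e^{-\gamma z^q}$, the first $M$ cycles are completed within $T/2$ periods of the start of the first. The same Borel–Cantelli argument gives $\log N_c(T)\ge dH_c(z_T)-C\gamma z_T^q$ for all large $T$.

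Letting $\gamma\to0$ along a sequence proves the formula. Since $dH_c\prec\Theta$, it implies $N_c(T)/T\to0$.

Finally, fix $z$. By Lemma 1, the absences of $c$ during which it has an evaluation of at least $\ell(z)$ are dominated by a fixed integrable variable. At most $N_c(T)+1=o(T)$ of them start by period $T$. By the strong law, they occupy $o(T)$ periods.

**Proof of Part (iii).** Fix $z$. If the inequality fails in some period, then a member of $S$ has an evaluation below $\ell(z)$, or an action outside $S$ has one of at least $\ell(z)$. Apply Parts (i) and (ii), and let $z\to\infty$. **Q.E.D.**

**Corollary 1:** *Assume Conditions 1 through 4.*

*(a) Let $m_1\ge\cdots\ge m_K$, let $f$ be a weighted average, and let the shocks be centered normal with a common positive variance. Write $\sigma^2$ for the variance of $f(\xi_1,\dots,\xi_s)$. If $K\le d$, all actions survive. If $K>d$ and $m_d>m_{d+1}$, exactly the actions $1,\dots,d$ survive, and for $c>d$, almost surely,*

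$$\frac{N_c(T)}T=\exp\Big\{-(1+o(1))\,\frac{m_d-m_c}{\sigma}\sqrt{2d\log T}\Big\}.$$

*(b) Let $f$ be the arithmetic mean and $P(\xi\le y)=\exp(-e^{-y/\lambda})$. Then Condition 5 holds with $H_a(z)=e^{m_a/\lambda}z$.*

*(c) Let $f$ be the arithmetic mean, let every $m_a$ be zero, and let the initial memory be positive. Let $\mu_a$ have distribution function $y^{r_a}$ on $[0,1]$, with $r_a>0$. Then Condition 5 holds with $H_a(z)=sr_az$.*

*In (b) and (c), write $H_a(z)=\alpha_az$. Under Condition 6, each $c\notin S$ almost surely satisfies*

$$\frac{\log N_c(T)}{\log T}\to\frac{d\alpha_c}{\min\{\alpha_1+\cdots+\alpha_k,\ d\alpha_k\}}<1 .$$

**Proof:** For (a), take $\ell(z)=m_K-\sigma\sqrt{2z}$. Then

$$-\log G_a(\ell(z))=z+\frac{m_a-m_K}{\sigma}\sqrt{2z}+O(\log z).$$

So $q=1/2$ and $k=\min(K,d)$. If $K>d$, then $\Theta=dH_d$ and $z_T\sim(\log T)/d$. The formula follows from Theorem 1(ii).

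For (b), write $\xi_i=-\lambda\log E_i$, with $E_i$ standard exponential. The probability that the geometric mean of $E_1,\dots,E_s$ exceeds $w$ lies between $e^{-sw}$ and $P(\sum E_i\ge sw)=e^{-sw+o(w)}$. Take $\ell(z)=-\lambda\log((1+z)/s)$ and $q=1$.

For (c), we have $y^{sr_a}\le G_a(y)\le(sy)^{sr_a}$ for small $y$. Take $\ell(z)=e^{-z}$ and $q=1$. **Q.E.D.**

Part (c) shows that unbounded payoffs are not essential. The principle also selects among bounded actions that are all maximin.

## 4. Subjective Games and Reduced Games

Consider a finite game with action sets $A_i$. Each player is repeatedly matched with opponents. She faces the problem of Section 3 with $\Omega_i=A_{-i}$ and with $d_i$ signals. The opponents may follow any history-dependent behavior compatible with Condition 1.

Player $i$ sorts the opponents' profiles into categories by a map $\pi_i$ from $A_{-i}$ onto $\Phi_i$. She reads her signal as a report of the category. Her subjective payoff function in period $t$ is

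$$\tilde u_i^t(a_i,a_{-i})=v_{i,t}(a_i,\pi_i(a_{-i})).$$

These functions and the action sets form the *subjective game* of period $t$.

**Definition 3:** A subjective game *reduces to* nonempty sets $B_i\subset A_i$ if, for every player $i$,

$$\tilde u_i(a_i,a_{-i})>\tilde u_i(a_i',a_{-i}')\quad\text{for all }a_i\in B_i,\ a_i'\notin B_i,\ \text{and all }a_{-i},a_{-i}' .$$

A game is trivial in Matsushima's sense exactly when it reduces to singletons.

**Theorem 2:** *Suppose that each player's problem satisfies Conditions 1 through 6, and let $S_i$ be given by Definition 1, so that $|S_i|\le d_i$. Almost surely:*

*(i) the subjective game reduces to the sets $S_i$ on a set of periods of density one;*

*(ii) each action in $S_i$ has positive lower frequency, and each other action has frequency zero;*

*(iii) the subjective game is trivial on a set of periods of density one if and only if every $S_i$ is a singleton.*

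**Proof of Theorem 2:** Everything follows from Theorem 1 except the "only if" in Part (iii).

Suppose that $|S_i|\ge2$, so that $d_i\ge2$. Fix an integer $z$. Call a period *favorable* if, at its start, the subjective game is trivial and all evaluations of the members of $S_i$ are at least $\ell(z)$.

In a favorable period, the dominant action $a^*$ of player $i$ is a maximizer. By (2), with probability bounded away from zero, the next $s$ periods lower one evaluation of $a^*$ to at most $\ell(z+1)$ and leave the rest of her table unchanged. That evaluation is then below those of another member of $S_i$. The remaining evaluations of $a^*$ still exceed all evaluations of her other actions. The resulting game is not trivial.

Apply the strong law for bounded martingale differences along each residue class modulo $s$. Almost surely, if the favorable periods have positive lower density, so do the periods with a nontrivial game. But if the game were trivial with density one, Theorem 1(i) would give the favorable periods positive lower density for some $z$. This is a contradiction. **Q.E.D.**

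Survival alone does not make evaluations accurate. We next give a condition under which they are. We return to the notation for one player, with $\Phi=\Omega$ and with $u$ independent of the history.

**Condition 7 (Recovery):** We have $K\le d$, and for every action $a$ and every $x\in\mathbb R^\Omega$ other than $u(a,\cdot)$,

$$\sum_\omega\big(x_\omega-u(a,\omega)\big)^2>R_a(x):=\min_\omega\sum_{b\ne a}\big((u(b,\omega)-x_\omega)^+\big)^2 .$$

The left side measures how unlikely the mistaken row $x$ is. The right side bounds how long it lasts.

The condition holds whenever there are two actions and each is the strict best reply to some state. Indeed, if $u(a,\omega)>u(b,\omega)$, then $(u(b,\omega)-x_\omega)^+$ is either zero or smaller than $|x_\omega-u(a,\omega)|$.

**Theorem 3:** *Assume Conditions 2, 3, 4 and 7. Let $f$, the shocks and $\sigma$ be as in Corollary 1(a). Suppose that every state has conditional probability at least $\varepsilon$, and that, given the history, action and state, the signal is wrong with probability at most $\eta$. For every $\zeta>0$ and every sufficiently small $\sigma>0$, there is $\eta_0>0$ such that $\eta\le\eta_0$ implies*

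$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}P\Big(\max_{a,\omega}|v_t(a,\omega)-u(a,\omega)|>\zeta\Big)<\zeta .$$

**Proof of Theorem 3:** Take $\sigma\le1$ and $\eta\le1/2$. The constants below do not depend on $\sigma$ or $\eta$.

Fix $a$. Repeat the proof of Lemma 1, using correctly reported occurrences of a state $\omega$. Each has probability at least $\varepsilon/2$. A standard normal variable $Z$ satisfies $P(Z\le-y)^{-1}\le C(1+|y|)e^{(y^+)^2/2}$. So, if a choice of $a$ leaves its row equal to $x$, the expected time until its next choice is at most

$$D(x)=C\big((1+|x|)/\sigma\big)^K\exp\{R_a(x)/2\sigma^2\}.$$

In particular, $a$ is chosen infinitely often, and its initial memory disappears in finite time almost surely. The periods before that time do not affect the limit.

Consider the row after the $i$-th choice of $a$, on the event that no initial entry remains. Suppose that its oldest remembered payoff comes from the $L$-th most recent choice of $a$, and that the signal was then $\phi$. There are at most $CL^{ds}$ possibilities for the positions, signals and states of the $ds$ remembered payoffs.

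None of the other $L-ds$ choices had signal $\phi$, since otherwise the oldest payoff would have been forgotten. Condition successively on these $L$ choices. Each forgotten choice contributes a factor of at most $1-\varepsilon/2$. Each remembered choice contributes the normal law of its shock, and a factor of at most $\eta$ if its signal was wrong.

Summing over $L$, we find that the density of the row is at most

$$Cp_\sigma(x-u(a,\cdot))+C\eta\sum_{y\in Y}p_\sigma(x-y).$$

Here $p_\sigma$ is the centered normal density with covariance $\sigma^2$ times the identity, and $Y$ is a fixed finite set of possible means.

There are at most $T$ choices of $a$ by period $T$. The limiting expected fraction of periods in which its row has an error above $\zeta$ is therefore at most

$$C\int_{\|x-u(a,\cdot)\|_\infty>\zeta}D(x)\,p_\sigma(x-u(a,\cdot))\,dx+C\eta\sum_{y\in Y}\int D(x)\,p_\sigma(x-y)\,dx. \tag{9}$$

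Using the coordinate of $x$ with the smallest absolute value, we have $R_a(x)\le(K-1)(|x|/\sqrt d+C)^2$. Since $K-1<d$, every integral in (9) is finite.

The same bound, Condition 7 and compactness give

$$|x-u(a,\cdot)|^2-R_a(x)\ge\kappa(1+|x|^2)$$

on the domain of the first integral, where $\kappa$ depends on $\zeta$. That integral therefore tends to zero with $\sigma$. For fixed $\sigma$, the second term tends to zero with $\eta$. Summing over $a$ completes the proof. **Q.E.D.**

## 5. Several Examples

Throughout this section, evaluations are arithmetic means and Conditions 1 through 4 hold.

**Hawk-Dove Game:** Figure 2 gives the row player's payoffs in Matsushima's leading example. Let $d=2$.

| | dove | hawk |
|---|---|---|
| **dove** | 1 | 0 |
| **hawk** | 3 | −1 |

*Figure 2: Hawk-Dove Game*

The security levels are $0$ and $-1$. With Gumbel shocks of scale $\lambda<1/\log2$, the subjective game is trivial in almost all periods, and "hawk" is chosen $T^{2e^{-1/\lambda}+o(1)}$ times. If $\lambda>1/\log2$, both actions survive. With normal shocks, both survive at every variance.

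Each action is the strict best reply to the other. By Theorem 3, small normal shocks and sufficiently accurate monitoring keep the subjective game close to Figure 2 almost all of the time. The same holds for stag-hunt games, two-action coordination games and matching pennies.

**Minimum-Effort Game:** Each player chooses an effort $e\in\{1,\dots,7\}$ and earns twice the minimum effort, less her own effort. The security level of $e$ is $2-e$.

With normal shocks, a player with $d$ categories retains exactly the efforts $1,\dots,\min(d,7)$. She retains the efficient effort only if she distinguishes at least seven categories. This is so even if her opponents choose 7 almost every time.

With Gumbel shocks of scale 1 and $d=7$, she retains only efforts 1 and 2, because $\exp(1)<7<\exp(1)+\exp(2)$.

## 6. Discussions

Theorem 1 gives categorization a role unrelated to information. Its conditions allow the signal to be independent of the state. Under normal shocks, an additional useless category still keeps an additional action alive, as long as one remains excluded. An action must be discredited in every category, whereas its rivals need to disappoint in only one.

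The results concern time averages. Every excluded action returns infinitely often, and we have not proved convergence in probability at a fixed date. The positive frequencies in Theorem 1 can be very small. Likewise, the order of limits in Theorem 3 is part of its statement: the permitted monitoring error depends on the size of the shocks.

Condition 6 is a real restriction. It fails when $K>d$ and all actions have the same tail function $H_a$, as they do under common logistic shocks. Our estimates do not resolve such ties. Theorem 1 also does not cover perfect monitoring, under which the tails of one action may differ across columns, or exponential smoothing, which violates Condition 2.

## 7. Evolution and Learning

The closest work is Matsushima (1997). The model, the notion of a trivial game, and the use of runs of identical experiences come from that paper. Matsushima (1998) also allows stochastic payoffs and, under its own assumptions, obtains a single action in the long run.

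Sarin and Vahid (1999) obtain maximin behavior from myopic learning with one assessment per action. The persistence of underestimates is the "hot stove effect" of Denrell and March (2001), developed further by Denrell (2007, 2024). Haupt and Narayanan (2022) prove a related preference for a riskless action under $\varepsilon$-greedy learning. In the terms of this paper, these last models have one column, where Theorem 1 leaves one survivor. To our knowledge, the bound by the number of columns, the survival criterion and the rates of exclusion are new.

Two ingredients are borrowed from other fields. Comparing the probability of a trap with its duration is the idea behind the trap model of Bouchaud (1992). Drawing rewards in advance is a standard device in bandit theory (Lattimore and Szepesvári (2020)). The additional difficulty here is that the duration of each trap is determined by other rows, which may themselves be trapped. Lemma 2 handles this dependence.

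The name of our result comes from competitive exclusion in ecology, where the number of species that coexist in a stable equilibrium is bounded by the number of limiting factors (Levin (1970)). We use no result from that literature. In the present model, actions take the place of species, and the player's own categories take the place of limiting factors.
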